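# Online Envy-Freeness up to Polylogarithmically Many Goods with Frequency Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of $m$ indivisible goods to $n$ agents with additive valuations, against an adaptive adversary. The algorithm has *frequency predictions*: it knows each agent's multiset of values, but neither the arrival order nor how the values of different agents are aligned. Such predictions are known to recover every offline share guarantee. For envy, the best known guarantee for general $n$ removes $n-2$ goods and still loses a factor of $n-1$. We give a deterministic algorithm that guarantees *exact* envy-freeness up to $O(\log n\log m)$ goods. The dependence on $m$ can be removed: $O(n\log n)$ goods always suffice, $O(\log^2 n)$ suffice for polynomially bounded integer values, and $O(\log n)$ suffice for identical predictions. On every instance, we also obtain $(1-\delta)$-approximate envy-freeness up to $O(\log n\log(1/\delta))$ goods. In contrast, if only the total values are known and $n\ge3$, exact envy-freeness requires removing $\Omega(\sqrt{m/n})$ goods. Finally, we show that under noisy predictions with a known error bound, envy grows only with the square root of the error.

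## 1 Introduction

A food bank that distributes perishable donations must place each one before it sees the next (Aleksandrov et al., 2015). The same holds for a platform that assigns impressions or compute slots. Recipients in such systems compare what they get with what others get. If all goods were known in advance, one could ensure *envy-freeness up to one good* (EF1), under which any envy disappears once a single good is removed from the envied bundle (Lipton et al., 2004). Without information about the future, however, an adaptive adversary can force envy that grows roughly like $\sqrt m$ (Benadè et al., 2018).

Neoh, Peters, and Teh (2026) asked which forecasts restore the offline guarantees. Their strongest model provides *frequency predictions*, that is, the histogram of each agent's values. They proved that every share guarantee that is feasible offline is then feasible online, and asked whether EF1 is achievable for $n\ge3$. Envy is harder than shares because it depends on how the agents' values are aligned, and separate histograms do not reveal this.

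Neoh and Teh (2026b) showed that for $n\ge5$, no positive approximation of EF1 is achievable. For general $n$, their positive result on envy-freeness up to $k$ goods (EF$k$) is $\frac1{n-1}$-EF$(n-2)$. They also showed that the method behind the share guarantees, which fixes a picking sequence in advance, gives no positive approximation of EF$k$ for any $k<n-2$.

This leaves the underlying question open: do histograms suffice for an online allocation that is nearly envy-free? We show that they do, for any number of agents and all additive valuations.

### 1.1 Our Contributions

Let $\sigma\le n$ be the number of distinct multisets among the predictions. Let $\Delta$ be the largest ratio between two positive values of the same agent.

We begin in Section 3 with *normalization information*, where only the agents' total values are known. For $n\ge3$, guaranteeing EF$k$ in this model requires $k=\Omega(\sqrt{m/n})$.

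Section 4 contains our main result. With frequency predictions, a deterministic algorithm guarantees exact EF$k$ for
$$k=O\big(\log n\cdot\min\{\sigma,\ \log m,\ \log(n\Delta)\}\big).$$
To our knowledge, no exact guarantee with $k$ independent of $m$ was previously known in this model, even for three agents. A variant of the algorithm guarantees $(1-\delta)$-EF$k$ with $k=O(\log n\log(1/\delta))$ on every instance. With $\delta=1/n$, this raises the approximation factor from $\frac1{n-1}$ to $1-\frac1n$ and reduces the number of removed goods from $n-2$ to $O(\log^2n)$. Our constants are large and unoptimized, so the earlier guarantees remove fewer goods when $n$ is small.

In Section 4.3, we allow the predictions to be wrong. Each agent's envy bound then depends only on her own error. Given a bound $\eta$ on the errors, the envy is $\widetilde O(1+\sqrt{\eta/n})$, which is optimal up to logarithmic factors.

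Finally, in Section 5, we show that a single known number suffices for $O(\log n)$ additive envy when the valuations have a common Euclidean norm.

| Information | Previous results | This paper |
|---|---|---|
| Normalization, $n\ge3$ | no positive approximation of EF1 | EF$k$ requires $k=\Omega(\sqrt{m/n})$ |
| Frequency, exact EF$k$ | $k=1$ impossible for $n\ge5$ | $k=O(\log n\cdot\min\{n,\log m,\log(n\Delta)\})$ |
| Frequency, approximate EF$k$ | $\frac1{n-1}$-EF$(n-2)$ | $(1-\delta)$-EF$k$, $k=O(\log n\log\frac1\delta)$ |
| Identical frequency predictions | $k=1$ impossible for $n\ge5$ | exact EF$k$, $k=O(\log n)$ |

*Table 1: Envy guarantees against an adaptive adversary. The previous results are from Neoh et al. (2026) and Neoh and Teh (2026b).*

### 1.2 Further Related Work

**Online Fair Division.** Benadè et al. (2018) derandomize the uniform lottery with an exponential potential, following the method of pessimistic estimators (Raghavan, 1988). We apply that method to a different lottery, and our lower bounds adapt their adversary. Without predictions, even approximate proportionality up to a fixed number of goods is impossible (Neoh and Teh, 2026a). Stronger guarantees are known against oblivious adversaries (Halpern et al., 2025; Cohen et al., 2026) and when past decisions may be revised (He et al., 2019). For stochastic arrivals, Zeng and Psomas (2020) use strict envy-freeness of a fractional allocation to absorb rounding errors. We follow the same principle, although our fractional allocation must itself be built online.

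**Learning-Augmented Online Fair Division.** Melissourgos and Protopapas (2025) study predictions indexed by arrival position. To obtain proportionality from predicted totals, Chen (2026) and Teh (2027) track the fraction of her remaining value that each agent still needs, and derandomize a lottery based on these fractions. Our repayment rates are a quadratic analogue of this idea. The additional difficulty for envy is to bound what one agent's repayments are worth to every other agent.

**Scoring Rules.** Our lottery gives each agent a uniform share, plus her own score, minus the average score. This is the form of a competitive scoring rule (Kilgour and Gerchak, 2004). Freeman et al. (2019) connected mechanisms of this kind to the allocation of divisible goods.

## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents and a set $G=\{g_1,\dots,g_m\}$ of $m\ge 2$ goods, indexed in order of arrival. Agent $i$ has a nonnegative additive valuation $v_i$, which we identify with the vector with entries $v_i(t)=v_i(g_t)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. An *allocation* $(A_1,\dots,A_n)$ is a partition of $G$. The *envy* of $i$ toward $j$ is $v_i(A_j)-v_i(A_i)$.

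**Definition 2.1 (EF$k$).** An allocation is *$\alpha$-EF$k$* if for all $i,j\in N$ there is a set $S\subseteq A_j$ with $|S|\le k$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus S)$. It is *EF$k$* if this holds with $\alpha=1$.

**Online Setting.** When $g_t$ arrives, the algorithm sees $v_1(t),\dots,v_n(t)$ and must irrevocably give the good to an agent. The adversary may react to all earlier decisions, subject to the information announced in advance. *Normalization information* consists of the totals $v_i(G)$. *Frequency predictions* consist of the multisets $V_i=\{v_i(1),\dots,v_i(m)\}$. These multisets determine $m$, $\sigma$, and $\Delta$, where $\Delta=1$ if all values are zero.

A quantity indexed by $t$ is *observable* if the algorithm can compute it after seeing $g_t$ and before allocating it. All constants hidden in asymptotic notation are absolute.

## 3 Impossibilities with Normalization Information

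Totals suffice for EF1 when there are two agents (Neoh et al., 2026). With a third agent, they no longer prevent $k$ from growing polynomially in $m$. We use the following variant of the lower bound of Benadè et al. (2018).

**Lemma 3.1.** *Fix two agents and an integer $q\ge1$. An adaptive adversary can present at most $3nq^2$ goods, each worth at most $2$ to these two agents and $0$ to all others, such that on these goods one of the two envies some agent by at least $q/2$.*

The adversary can apply this lemma twice and then place all remaining value on a single good. That good can compensate only one of the two envious agents.

**Proposition 3.2.** *Let $n\ge3$, $m>6n$, and $q=\lfloor\sqrt{(m-1)/(6n)}\rfloor$. Given normalization information and $m$, no online algorithm guarantees EF$k$ for any $k<(q-2)/4$.*

## 4 Frequency Predictions

Our main result is as follows.

**Theorem 4.1.** *For $n\ge2$, given frequency predictions, there exist deterministic online algorithms with the following guarantees.*

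1. *EF$k$ with $k=O(\log n\cdot\min\{\sigma,\log m,\log(n\Delta)\})$.*
2. *For any given $\delta\in(0,\frac12]$, $(1-\delta)$-EF$k$ with $k=O(\log n\cdot\log(1/\delta))$.*

The proof has three parts. First, we build a fractional allocation in which each agent prefers her bundle to another's by a margin proportional to a squared distance between their valuations. Second, we round it so that the error in each comparison is controlled by the same distance. Agents with similar valuations then have small errors, and agents with different valuations have large margins. Third, we truncate each agent's largest values to turn a bound on additive envy into EF$k$.

The first two parts concern *standard instances*. In such an instance, agent $i$ has a valuation $u_i\in[0,1]^m$ with a known multiset of entries, and her *scale* $\rho_i=\|u_i\|^2$ lies in $\{1,4,16,\dots\}$. The letter $\rho$ always ranges over this set. Let $\nu_i\ge\rho_i$ be the number of positive entries of $u_i$.

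### 4.1 Fractional Plans

We offer every agent the same *menus*
$$\mathcal M_\rho=\{y\in[0,1]^m:\|y\|^2\le\rho\}.$$
Agent $i$'s favorite element $b_i^\rho$ of $\mathcal M_\rho$ is described by a multiplier $\mu_i^\rho$.

- If $\rho>\nu_i$, let $\mu_i^\rho=0$ and let $b_i^\rho$ be the indicator vector of the support of $u_i$.
- Otherwise, let $b_i^\rho(t)=\min\{1,u_i(t)/\mu_i^\rho\}$, where $\mu_i^\rho>0$ is the largest number for which $\|b_i^\rho\|^2=\rho$. Such a number exists by continuity.

For $\rho\le\rho_i$, this gives $b_i^\rho=\sqrt{\rho/\rho_i}\,u_i$. The predictions determine the multipliers, so $b_i^\rho(t)$ is a known function of $u_i(t)$.

For an ordered pair $(i,j)$ of distinct agents, define
$$\rho_{ij}=\min\{\rho_i,\rho_j\},\qquad\lambda=\sqrt{\rho_{ij}/\rho_i},\qquad\lambda'=\sqrt{\rho_{ij}/\rho_j},\qquad d=\lambda u_i-\lambda'u_j.$$
With $b=b_i^{\rho_j}$ and $\mu=\mu_i^{\rho_j}$, also define
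$$B(t)=\lambda\Big[u_i(t)\big(b(t)-u_j(t)\big)-\frac\mu2\big(b(t)^2-u_j(t)^2\big)\Big],\qquad Z=\|d\|^2+2\sum_tB(t).$$
We suppress the dependence of $\lambda,\lambda',d,B,Z$ on the pair. Lemma B.1 shows that $B(t)\ge0$. The quantity $Z$ is our measure of distance. If $\rho_i=\rho_j$, it equals $2\|u_i-u_j\|^2$.

**Definition 4.2 (Plan).** A *plan of width* $W\ge1$ consists of observable numbers $z_i(t)\in[0,W]$ such that, for every arrival sequence and all $i\ne j$,
$$\lambda\langle u_i,z_i-z_j\rangle\ge Z/8.$$

**Lemma 4.3.** *Consider a standard instance.*

1. *If the agents have at most $W$ distinct scales, there is a plan of width $W$.*
2. *If all positive values are at least $1/\Gamma$, where $\Gamma\ge2$, there is a plan of width $8\log_2(4n\Gamma)$.*

The first plan adds one menu for each scale that occurs. The second uses all menus, but on each good it switches off those that are far too large for some agent who values that good.

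### 4.2 Online Rounding

Independent rounding would create errors of order $\sqrt{m/n}$, even between identical agents. Our algorithm instead makes each agent repay her rounding error out of the future goods, in proportion to her values for them.

Let $\ell=\ln(4n^2)$, $P=n\ell$, and $C=1344=21\cdot 64$. Fix a plan $z$ of width $W$ and a parameter $\gamma\in(0,1]$. We take $\gamma=1$ when the predictions are exact. Let $\mathcal R$ be the set of the agents' scales, and put
$$y_j=\frac{\gamma}{8W}z_j+\sum_{\rho\in\mathcal R}84\sqrt{P/\rho}\;b_j^\rho,\qquad \varepsilon_j=\max\Big\{\sqrt{P/\rho_j},\ \frac\gamma{CW}\Big\},$$
$$r_j=P/\varepsilon_j^2,\qquad Q_j(t)=r_j+\sum_{s>t}u_j(s)^2.$$

What agent $j$'s future repayments are worth to agent $i$ depends on the unknown alignment of their values. However, the terms involving $u_i(t)u_j(t)$ cancel in $d(t)u_j(t)+B(t)$. This sum is therefore a function of $u_i(t)$ plus a function of $u_j(t)$. Hence, for each pair $(i,j)$, the quantities
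$$D(t)=\sum_{s>t}\big(d(s)u_j(s)+B(s)\big)\qquad\text{and}\qquad\beta(t)=D(t)/Q_j(t)$$
can be computed from the two remaining multisets, and are observable. Define
$$f_{ij}(t)=\begin{cases}d(t)-\beta(t)u_j(t)&\text{if }|\beta(s)|\le1\text{ for all }s\le t,\\ d(t)&\text{otherwise.}\end{cases}$$

A *test* is a pair $(j,h)$, where $j\in N$ and the numbers $h(t)\in[-1,1]$ are observable. The algorithm uses the tests
$$\Big(j,\ \pm\frac{\varepsilon_jr_ju_j(t)}{2Q_j(t)}\Big)\quad\text{for } j\in N,\qquad\qquad\big(j,\ \varepsilon_jf_{ij}(t)\big)\quad\text{for } i\ne j,\tag{1}$$
together with any collection of at most $2n^2$ *auxiliary* tests. Let $X_j(t)$ be $1$ if agent $j$ receives $g_t$, and $0$ otherwise.

> **Algorithm 1: Rounding a plan with repayment**
>
> Set $a_j(0)=-5\varepsilon_jr_j/\rho_j$ for all $j\in N$. For $t=1,\dots,m$:
>
> 1. For all $j$, set $Y_j(t)=y_j(t)+a_j(t-1)u_j(t)$ and
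> $$x_j(t)=\frac1n\Big(1+Y_j(t)-\frac1n\sum_{i\in N}Y_i(t)\Big).$$
> 2. Writing $\xi_j(t)=n(X_j(t)-x_j(t))$, choose the recipient of $g_t$ to minimize
> $$\Psi(t)=\sum_{\text{tests }(j,h)}\exp\Big(\frac1n\sum_{s\le t}\big(\xi_j(s)h(s)-2h(s)^2\big)\Big).$$
> 3. For all $j$, set $a_j(t)=a_j(t-1)-\xi_j(t)u_j(t)/Q_j(t)$.

Here $x(t)$ is the lottery being derandomized, and $a_j$ is agent $j$'s repayment rate. The negative initial rate protects agents of larger scale, to whom even a small surplus of agent $j$ may be worth a great deal.

**Theorem 4.4.** *Suppose that a standard instance has a plan of width $W$, and that $\rho_j\ge C^2P/\gamma^2$ for all $j$. Then Algorithm 1 satisfies the following.*

1. *$|nx_j(t)-1|\le\gamma/2$ for all $j$ and $t$.*
2. *$\sum_{s\le t}\xi_j(s)h(s)\le P+2\sum_{s\le t}h(s)^2$ for every test $(j,h)$ and every $t$.*
3. *$u_i(A_j)-u_i(A_i)\le15CW\ell/\gamma$ for all $i,j$.*

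To obtain Theorem 4.1, we cap each agent's values at her $L$-th largest value, where $L=\Theta(nW\log n)$. Auxiliary tests ensure that every other bundle contains $\Theta(W\log n)$ of her top $L$ goods, and removing these goods eliminates her envy. The resulting algorithms use polynomially many operations on real numbers, counting square roots, logarithms, and exponentials as single operations.

### 4.3 Learning-Augmented Guarantees under Noisy Frequency Predictions

We use the error model of Neoh et al. (2026). The algorithm receives predicted multisets $\widehat V_i$ of size $m$. An online *instantiation rule* matches each arriving value $v_i(t)$ to an unused predicted value $\widetilde v_i(t)$. Agent $i$'s error is $\eta_i=\sum_t|v_i(t)-\widetilde v_i(t)|$.

**Theorem 4.5.** *Suppose that all true and predicted values lie in $[0,1]$. Let $W=\min\{\sigma,\log_2m\}$, where $\sigma$ counts the distinct predicted multisets.*

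1. *For every $\gamma\in(0,1]$ and every instantiation rule, there is an online algorithm under which the envy of each agent $i$ is*
$$O\Big(\frac{W\log n}\gamma+\frac{\gamma\eta_i}n\Big).$$
*If a bound $\eta\ge\max_i\eta_i$ is known, a suitable $\gamma$ gives envy $O\big(W\log n+\sqrt{\eta W\log n/n}\big)$.*
2. *For $3n\le\eta\le m$, every online algorithm incurs envy $\Omega(\sqrt{\eta/n})$ on some instance with $\max_i\eta_i\le\eta$.*

Instantiation is the problem of online minimum-cost matching on a line. For $m$ requests, this problem has a deterministic $O(\log m)$-competitive algorithm (Raghvendra, 2018). With that rule, $\eta_i$ is at most $O(\log m)$ times the earthmover distance between $V_i$ and $\widehat V_i$.

## 5 Identical Predictions

Agents may have the same multiset of values while disagreeing about every good, for example when each submits a ranking under a common scoring vector. The impossibility of approximate EF1 already holds in this case (Neoh and Teh, 2026b). Theorem 4.1 with $\sigma=1$ gives exact EF$k$ with $k=O(\log n)$. For additive envy, much less information is needed.

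**Corollary 5.1.** *Suppose that all values lie in $[0,1]$ and that $\sum_tv_i(t)^2$ is the same for all agents. Given only this number, a deterministic online algorithm guarantees envy $O(\log n)$.*

*Proof.* Use the algorithm from the proof of Theorem 4.5 with $\widetilde v_i=v_i$ and $\gamma=1$. All agents have the same scale, so $z_i=u_i$ is a plan of width $1$. Moreover, $B(t)=d(t)^2/2$ and $D(t)=\frac12\sum_{s>t}(u_i(s)^2-u_j(s)^2)$. Every quantity that the algorithm uses is therefore determined by the common norm and the goods seen so far. ∎

## 6 Conclusion

Frequency predictions cannot guarantee EF1, but they do guarantee envy-freeness up to polylogarithmically many goods for all additive valuations. With normalization information, the number of removed goods must instead grow polynomially in $m/n$.

We have not determined the optimal dependence of $k$ on $n$. In particular, our exact bound is only $O(n\log n)$ when $\sigma$, $m$, and $\Delta$ are all unrestricted, and we do not know whether a bound polylogarithmic in $n$ holds there. It would also be interesting to combine our guarantee with a constant fraction of the maximin share in a single allocation.

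---

# Appendix

## A Omitted Proofs from Section 3

### Proof of Lemma 3.1

Call the two agents $1$ and $2$. Counting only the goods presented here, let $s=|A_1|-|A_2|$ and $T=|A_1|+|A_2|$. The next good is worth $1+s/q$ to agent $1$ and $1-s/q$ to agent $2$. The adversary stops when $|s|=q$, when $T=q^2$, or when some other agent holds $3q^2$ of the goods. This takes at most $q^2+3q^2(n-2)\le3nq^2$ goods.

Suppose that another agent holds $3q^2$ goods. The two agents' values for that bundle sum to $6q^2$, so one of them values it at least $3q^2$. She values her own bundle at most $2q^2$, and the claim follows.

Otherwise, $|s|=q$ or $T=q^2$. A good given to agent $1$ or $2$ changes $s$ by some $\omega\in\{\pm1\}$ and changes $s^2$ by $2s\omega+1$. The sum of $s\omega$ over these goods is therefore the final value of $(s^2-T)/2$. It follows that the two agents' envies toward each other are
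$$-s+\frac{T-s^2}{2q}\qquad\text{and}\qquad s+\frac{T-s^2}{2q}.$$
Since $|s|\le q$, the larger one is at least $|s|/2+T/(2q)\ge q/2$. ∎

### Proof of Proposition 3.2

Announce a total value of $2m$ for every agent. Apply Lemma 3.1 to agents $1$ and $2$, with all values multiplied by $1/(2m)$, and let $i$ be the envious agent. Apply it again, without scaling, to the two agents in $\{1,2,3\}\setminus\{i\}$, and let $i'$ be the envious agent. The two runs use at most $6nq^2\le m-1$ goods. Add worthless goods until one good remains, and let the last good carry each agent's remaining value.

At least one of $i$ and $i'$ does not receive the last good.

- Suppose that $i$ does not. All her value comes from the first run. There she has envy at least $q/(4m)$, and each good is worth at most $1/m$. Thus EF$k$ requires $k\ge q/4$.
- Suppose that $i'$ does not. She receives value at most $1$ from the first run. In the second run she has envy at least $q/2$, and each good is worth at most $2$. Thus EF$k$ requires $2k+1\ge q/2$.

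In both cases, $k\ge(q-2)/4$. ∎

## B Omitted Proofs from Section 4

We first record the properties of the menus.

**Lemma B.1.** *For all $i\ne j$, the following hold.*

1. *$\langle u_i,b_i^\rho-y\rangle\ge0$ for every $\rho$ and every $y\in\mathcal M_\rho$.*
2. *$\lambda\langle u_i,b_i^{\rho_{ij}}-b_j^{\rho_{ij}}\rangle=\|d\|^2/2$.*
3. *$B(t)\ge0$ for all $t$, and $\lambda\langle u_i,b_i^{\rho_j}-b_j^{\rho_j}\rangle=\sum_tB(t)$.*

*Consequently, for all nonnegative weights $(c_\rho)_{\rho\in\mathcal R}$,*
$$\lambda\Big\langle u_i,\sum_{\rho\in\mathcal R}c_\rho(b_i^\rho-b_j^\rho)\Big\rangle\ge\min\{c_{\rho_{ij}},c_{\rho_j}\}\cdot\frac Z4.\tag{2}$$

*Proof.* Write $b=b_i^\rho$ and $\mu=\mu_i^\rho$. The function $\varphi_t(s)=u_i(t)s-\mu s^2/2$ is maximized over $[0,1]$ at $s=b(t)$, and
$$\langle u_i,b-y\rangle=\sum_t\big[\varphi_t(b(t))-\varphi_t(y(t))\big]+\frac\mu2\big(\|b\|^2-\|y\|^2\big).$$
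Either $\mu=0$ or $\|b\|^2=\rho$. Hence the last term is nonnegative for $y\in\mathcal M_\rho$, and it vanishes if $\|y\|^2=\rho$. This proves part 1. Taking $\rho=\rho_j$ and $y=b_j^{\rho_j}=u_j$ proves part 3.

In part 2, the left-hand side is $\langle\lambda u_i,d\rangle$. This equals $\|d\|^2/2$ because $\lambda u_i$ and $\lambda'u_j$ have the same norm.

Finally, (2) holds because every menu contributes a nonnegative amount and $\max\{\|d\|^2/2,\sum_tB(t)\}\ge Z/4$. ∎

### Proof of Lemma 4.3

For part 1, take $z_i=\sum_{\rho\in\mathcal R}b_i^\rho$ and apply (2). We turn to part 2, where $\nu_i/\Gamma^2\le\rho_i\le\nu_i$ for all $i$.

**Construction.** Sort the agents by $\nu_i$. Split the list into groups wherever two consecutive values have ratio greater than $1+1/n$. Let $\nu_i^*$ be the largest value in agent $i$'s group. Then $\nu_i\le\nu_i^*\le3\nu_i$, and
$$\nu_i^*<\nu_j^*\quad\Longrightarrow\quad\nu_j-\nu_i\ge\frac{\nu_j}{2n}.\tag{3}$$
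Let $\Lambda=(4n\Gamma)^6$. Let $\nu(t)=\min\{\nu_j:u_j(t)>0\}$, with $\nu(t)=0$ if nobody values $g_t$. Define
$$z_i=\sum_\rho z_i^\rho,\qquad z_i^\rho(t)=\begin{cases}b_i^\rho(t)&\text{if }\rho\le\max\{\nu_i^*,\Lambda^2\nu(t)\},\\0&\text{otherwise.}\end{cases}$$
These numbers are observable, and $z_i^\rho\in\mathcal M_\rho$.

**Width.** Since $b_i^\rho(t)\le\min\{1,\sqrt{\rho/\rho_i}\}$, every $R\ge\rho_i$ satisfies
$$\sum_{\rho\le R}b_i^\rho(t)\le2+\log_4(R/\rho_i).\tag{4}$$
If $u_i(t)=0$, then $z_i(t)=0$. Otherwise $\nu(t)\le\nu_i$, so only menus with $\rho\le\Lambda^2\Gamma^2\rho_i$ contribute. Hence $z_i(t)\le2+\log_2(\Lambda\Gamma)\le8\log_2(4n\Gamma)$.

**Margin.** Fix $i\ne j$ and put $s_\rho=\lambda\langle u_i,z_i^\rho-z_j^\rho\rangle$. Let $I=\{\rho:\nu_i^*<\rho\le\nu_j^*\}$. Let $\chi=1$ if $\rho_j\in I$, and $\chi=0$ otherwise.

For $\rho\le\nu_i^*$, we have $z_i^\rho=b_i^\rho$, so $s_\rho\ge0$ by Lemma B.1. The same lemma gives $s_{\rho_{ij}}=\|d\|^2/2$. If $\chi=0$, then $\rho_j\le\nu_i^*$, and it also gives $s_{\rho_j}=\sum_tB(t)$.

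For $\rho>\max\{\nu_i^*,\nu_j^*\}$, the menu is switched off on the same goods for both agents. Since $b_i^\rho$ equals $1$ on the support of $u_i$, we again have $s_\rho\ge0$.

It therefore suffices to prove
$$\sum_{\rho\in I}s_\rho\ge\chi\sum_tB(t)-\frac{\|d\|^2}4,\tag{5}$$
because then $\sum_\rho s_\rho\ge\max\{\|d\|^2/2,\sum_tB(t)\}-\|d\|^2/4\ge Z/8$.

Inequality (5) is trivial if $I$ is empty, so assume $\nu_i^*<\nu_j^*$. We have $\sum_{\rho\in I}s_\rho=\sum_t\lambda u_i(t)F(t)$, where
$$F(t)=\sum_{\rho\in I}\Big(\mathbf 1[\rho\le\Lambda^2\nu(t)]-b_j^\rho(t)\Big).$$
By (4), $\sum_{\rho\in I}b_j^\rho(t)\le J:=3+\log_2\Gamma$. If $\chi=1$, then $\mu_i^{\rho_j}=0$, and so $B(t)=\lambda u_i(t)(1-u_j(t))$.

Call a good in the support of $u_i$ *exceptional* if $\nu(t)<\nu_i/\Lambda$. We claim that every other good in this support satisfies $F(t)\ge\chi(1-u_j(t))$.

- **Case 1: $\Lambda^2\nu(t)\ge\nu_j^*$.** All terms of $F(t)$ are nonnegative. The term for $\rho_j$, if present, equals $1-u_j(t)$.
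- **Case 2: $\Lambda^2\nu(t)<\nu_j^*$.** Every $\rho\in(3\nu_i,\Lambda\nu_i]$ lies in $I$ and is at most $\Lambda^2\nu(t)$. There are at least $\log_4\Lambda-2\ge J+1$ such values of $\rho$, so $F(t)\ge1$.

Each exceptional good lies in some agent's support of size less than $\nu_i/\Lambda$, so there are at most $n\nu_i/\Lambda$ of them. For each of them, the claimed inequality fails by at most $J+1\le3\Gamma$. Thus
$$\sum_{\rho\in I}s_\rho\ge\chi\sum_tB(t)-\frac{3\Gamma n\nu_i}\Lambda.$$
On the other hand, at least $\nu_j-\nu_i$ goods are valued by $j$ but not by $i$. By (3),
$$\|d\|^2\ge\frac{\rho_{ij}}{\rho_j}\cdot\frac{\nu_j}{2n\Gamma^2}\ge\frac{\rho_{ij}}{2n\Gamma^2}\ge\frac{\nu_i}{2n\Gamma^4}.$$
Since $\Lambda\ge24n^2\Gamma^5$, inequality (5) follows. ∎

### Proof of Theorem 4.4

The assumptions give $\varepsilon_j\le\gamma/C$ and $1\le r_j\le\rho_j$. Since $|f_{ij}(t)|\le2$, the sequences in (1) take values in $[-1,1]$. There are at most $4n^2$ tests in total.

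The scales are powers of $4$, so $\sum_{\rho\in\mathcal R}84\sqrt{P/\rho}\le168\gamma/C=\gamma/8$. Hence $y_j(t)\in[0,\gamma/4]$. By Definition 4.2 and (2), every pair $(i,j)$ satisfies
$$\lambda\langle u_i,y_i-y_j\rangle\ge\Big(\frac\gamma{64W}+21\sqrt{P/\rho_j}\Big)Z\ge21\varepsilon_jZ.\tag{6}$$
Below, we drop the subscript $j$ from $u_j,a_j,Q_j,r_j,\varepsilon_j,\xi_j$ where this causes no confusion. Note that $Q(t-1)=Q(t)+u(t)^2\le2Q(t)$.

**Step 1: The lottery is valid and all tests pass.** We show by induction on $t$ that $\Psi(t)\le4n^2$ and that every agent satisfies
$$|a(t)-a(0)|\le4\varepsilon,\qquad\text{and hence}\qquad|a(t)|\le9\varepsilon.\tag{7}$$
Both statements hold for $t=0$. Suppose that they hold for $t-1$. Then every $Y_j(t)$ lies in $[-\gamma/8,3\gamma/8]$. So $x(t)$ is a probability vector, and it satisfies part 1.

Suppose that the recipient of $g_t$ were drawn from $x(t)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, every test $(j,h)$ would satisfy
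$$\mathbb E\exp\big((X_j(t)-x_j(t))h(t)\big)\le1+x_j(t)h(t)^2\le\exp\big(2h(t)^2/n\big).$$
The minimizing recipient therefore achieves $\Psi(t)\le\Psi(t-1)\le4n^2$. In particular, each term of $\Psi(t)$ is at most $e^\ell$, which is part 2 at time $t$.

To prove (7), observe that
$$\sum_{s\le t}\frac{u(s)^2}{Q(s)^2}\le2\sum_{s\le t}\Big(\frac1{Q(s)}-\frac1{Q(s-1)}\Big)\le\frac2r.$$
The tests of the first kind in (1) thus give $\frac{\varepsilon r}2|a(t)-a(0)|\le P+\varepsilon^2r=2\varepsilon^2r$. This completes the induction.

**Step 2: Each agent repays her own error.** Let $e_j(t)=\xi(t)+a(t-1)u(t)$. Then $nX_j(t)$ equals $y_j(t)+e_j(t)$ plus a term that is common to all agents. Therefore
$$n\big(u_i(A_j)-u_i(A_i)\big)=\langle u_i,y_j-y_i+e_j\rangle-\langle u_i,e_i\rangle.\tag{8}$$
The update rule for $a$ gives $u(t)e_j(t)=a(t-1)Q(t-1)-a(t)Q(t)$. Summing over $t$ yields $\langle u_j,e_j\rangle=a(0)\rho_j+(a(0)-a(m))r$. By (7) and $\varepsilon r=P/\varepsilon$,
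$$-9P/\varepsilon_j\le\langle u_j,e_j\rangle\le-P/\varepsilon_j.\tag{9}$$

**Step 3: The sequence $f=f_{ij}$ satisfies $\|f\|^2\le4Z$.** Fix a pair $(i,j)$. By part 3 of Lemma B.1, $D(0)=\lambda\langle u_i,b_i^{\rho_j}\rangle-\lambda'\rho_j$. By the Cauchy–Schwarz inequality,
$$0\le\lambda\langle u_i,b_i^{\rho_j}\rangle\le\sqrt{\rho_{ij}\rho_j}=\lambda'\rho_j.$$
The upper bound is attained when $\rho_i\ge\rho_j$, since then $b_i^{\rho_j}=\lambda u_i$. Hence
$$-\rho_j\le D(0)\le0,\qquad\text{and}\qquad D(0)=0\ \text{ if }\rho_i\ge\rho_j.\tag{10}$$
In particular, $|\beta(0)|\le1$. Let $\tau$ be the largest $t\in\{0,\dots,m\}$ such that $|\beta(s)|\le1$ for all $s\le t$. We claim that
$$|D(\tau)|\le\sum_{t>\tau}\big(|d(t)u(t)|+B(t)\big)\le Z.\tag{11}$$
This is trivial if $\tau=m$. Otherwise, the inequality $|du|\le(d^2+u^2)/2$ gives
$$Q(\tau+1)<|D(\tau+1)|\le\frac{Z+Q(\tau+1)}2,$$
so $Q(\tau+1)<Z$. Since $u(\tau+1)^2\le1\le r$, it follows that $\sum_{t>\tau}u(t)^2\le Z$. Applying $|du|\le(d^2+u^2)/2$ once more proves (11).

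For $1\le t\le\tau$, we use the following identity, familiar from recursive least squares (Brown et al., 1975). It can be checked by substituting $D(t)=\beta(t)Q(t)$ and $Q(t-1)=Q(t)+u(t)^2$:
$$\frac{Q(t)}{Q(t-1)}f(t)^2=d(t)^2+\frac{D(t)^2}{Q(t)}-\frac{\big(D(t)+d(t)u(t)\big)^2}{Q(t-1)}.$$
Here $D(t)+d(t)u(t)=D(t-1)-B(t)$, with $B(t)\ge0$ and $|D(t-1)|\le Q(t-1)$. Consequently,
$$\frac{f(t)^2}2\le d(t)^2+2B(t)+\frac{D(t)^2}{Q(t)}-\frac{D(t-1)^2}{Q(t-1)}.$$
Sum this over $t\le\tau$, and note that $D(\tau)^2/Q(\tau)\le|D(\tau)|\le Z$. Since $f(t)=d(t)$ for $t>\tau$, we obtain $\|f\|^2\le4Z$. The test $(j,\varepsilon f)$ now gives
$$\langle\xi,f\rangle\le P/\varepsilon+8\varepsilon Z.\tag{12}$$

**Step 4: Agent $j$'s error as seen by agent $i$.** The update rule for $a$ and the relation $d(t)u(t)=D(t-1)-D(t)-B(t)$ give
$$d(t)e_j(t)=\xi(t)\big(d(t)-\beta(t)u(t)\big)+a(t-1)D(t-1)-a(t)D(t)-a(t-1)B(t).$$
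We use this for $t\le\tau$, and the definition of $e_j$ for $t>\tau$. After expanding $D(\tau)$, we obtain
$$\begin{aligned}\langle d,e_j\rangle={}&\langle\xi,f\rangle+a(0)D(0)-\sum_ta(\min\{t-1,\tau\})B(t)\\&+\sum_{t>\tau}\big(a(t-1)-a(\tau)\big)d(t)u(t).\end{aligned}$$
By (7), the first sum has absolute value at most $9\varepsilon Z/2$. By (7) and (11), the second is at most $8\varepsilon Z$. Together with (12), this gives
$$\langle d,e_j\rangle\le P/\varepsilon+a(0)D(0)+21\varepsilon Z.$$
The margin (6) cancels the last term. Since $\lambda u_i=d+\lambda'u_j$, the upper bound in (9) yields
$$\lambda\langle u_i,y_j-y_i+e_j\rangle\le(1-\lambda')P/\varepsilon+a(0)D(0).$$
If $\rho_i\ge\rho_j$, then $\lambda'=1$ and $D(0)=0$, so the right-hand side is zero. Otherwise $\lambda=1$, and (10) gives $a(0)D(0)\le5P/\varepsilon$. In both cases,
$$\langle u_i,y_j-y_i+e_j\rangle\le6P/\varepsilon_j.$$
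Substituting this and (9) into (8), we conclude that
$$n\big(u_i(A_j)-u_i(A_i)\big)\le\frac{6P}{\varepsilon_j}+\frac{9P}{\varepsilon_i}\le\frac{15CWP}{\gamma}.$$
Since $P=n\ell$, this proves part 3. ∎

### Proof of Theorem 4.1

For part 1, set $\delta=0$ and $W=\min\{\sigma,\ 1+\log_4m,\ 8\log_2(8n\Delta)\}$. For part 2, set $W=2+\log_4(1/\delta)$. In both cases, let
$$K=\lceil4C^2W\ell\rceil,\qquad L=nK,\qquad E=15CW\ell\le K/8.$$
We show that $(1-\delta)$-EF$(2K)$ can be guaranteed. If $m\le L$, we give the goods to the agents cyclically, so that every bundle has at most $K$ goods. Assume from now on that $m>L$.

**Truncation.** Let $\theta_i$ be the $L$-th largest element of $V_i$. Let $H_i$ be the set of agent $i$'s $L$ most valuable goods, with ties broken in favor of earlier arrivals. Membership in $H_i$ is observable, because $V_i$ determines how many goods of value exactly $\theta_i$ belong to it.

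Let $w_i(t)=1$ for $g_t\in H_i$. For the other goods, let $w_i(t)=v_i(t)/\theta_i$, interpreted as $0$ if $\theta_i=0$. Then $v_i\ge\theta_iw_i$, with equality outside $H_i$. Moreover, $V_i$ determines the multiset of entries of $w_i$, and $L\le\|w_i\|^2\le m$.

Let $\rho_i$ be the largest power of $4$ that is at most $\min\{\|w_i\|^2,L/\delta\}$, where $L/0=\infty$. Put $u_i=\sqrt{\rho_i}\,w_i/\|w_i\|$. This is a standard instance with $\rho_i>L/4\ge C^2P$.

**The plan.** In part 1, there are at most $\min\{\sigma,1+\log_4m\}$ distinct scales, and all positive entries are at least $1/(2\Delta)$. In part 2, all scales lie in $(L/4,L/\delta]$, so there are at most $W$ of them. In either case, Lemma 4.3 provides a plan of width $W$.

Run Algorithm 1 with $\gamma=1$ and the auxiliary tests $(j,\pm\frac1{16}\mathbf 1[g_t\in H_i])$ for all $i\ne j$. By part 2 of Theorem 4.4,
$$\Big|\sum_{g_t\in H_i}\xi_j(t)\Big|\le16P+\frac L8\le\frac L4.$$
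By part 1 of that theorem, $\sum_{g_t\in H_i}nx_j(t)$ lies between $L/2$ and $3L/2$. Hence
$$K/4\le|A_j\cap H_i|\le2K\qquad\text{for all }i\ne j.\tag{13}$$
By part 3, $u_i(A_j)-u_i(A_i)\le E$ for all $i,j$. Fix an agent $i$.

- **Case 1: $\|w_i\|^2\le L/\delta$.** Then $u_i$ is $w_i$ multiplied by a factor greater than $1/2$. By (13), every $j\ne i$ satisfies
$$w_i(A_i)\ge w_i(A_j)-2E\ge w_i(A_j)-|A_j\cap H_i|=w_i(A_j\setminus H_i).$$
- **Case 2: $\|w_i\|^2>L/\delta$.** Then $\delta>0$ and $u_i(G)\ge\rho_i>L/(4\delta)$. Thus $M:=\max_ju_i(A_j)\ge K/(4\delta)\ge E/\delta$, and so $u_i(A_i)\ge M-E\ge(1-\delta)M$. It follows that $w_i(A_i)\ge(1-\delta)w_i(A_j)$ for every $j$.

In both cases, every $j\ne i$ satisfies
$$v_i(A_i)\ge\theta_iw_i(A_i)\ge(1-\delta)\,\theta_iw_i(A_j\setminus H_i)=(1-\delta)\,v_i(A_j\setminus H_i).$$
By (13), at most $2K=O(W\log n)$ goods have been removed from $A_j$. ∎

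### Proof of Theorem 4.5

**Part 1.** Append $L=\lceil4C^2P/\gamma^2\rceil$ imaginary goods after the real ones. Let $w_i$ equal $\widetilde v_i$ on the real goods and $1$ on the imaginary goods, and extend $v_i$ by zeros. The multiset of entries of $w_i$ is known exactly.

Multiply $w_i$ by a factor in $(1/2,1]$ to obtain a vector $u_i$ whose squared norm $\rho_i$ is a power of $4$. Then $C^2P/\gamma^2\le L/4<\rho_i\le L+m$. There are $O(W)$ distinct scales, so Lemma 4.3 gives a plan of width $O(W)$.

Let $p_i=v_i-w_i$. Its entries are observable and lie in $[-1,1]$, so $\|p_i\|^2\le\sum_t|p_i(t)|=\eta_i+L$. Run Algorithm 1 with the auxiliary tests $(j,\gamma p_i)$ for $j\ne i$ and $(i,-\gamma p_i)$ for $i\in N$. By parts 1 and 2 of Theorem 4.4,
$$\begin{aligned}n\big(p_i(A_j)-p_i(A_i)\big)&=\langle p_i,nx_j-nx_i\rangle+\langle p_i,\xi_j\rangle-\langle p_i,\xi_i\rangle\\&\le5\gamma(\eta_i+L)+2P/\gamma.\end{aligned}$$
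By part 3, $w_i(A_j)-w_i(A_i)=O(W\ell/\gamma)$. Since $v_i=w_i+p_i$ and $\gamma L/n=O(\ell/\gamma)$, the first bound follows. For the second bound, take $\gamma=\min\{1,\sqrt{nW\ell/\eta}\}$, with $\gamma=1$ if $\eta=0$.

**Part 2.** Predict that all values are zero. Apply Lemma 3.1 with $q=\lfloor\sqrt{\eta/(3n)}\rfloor$ and all values halved, and then add worthless goods until there are $m$ goods. Every agent's error is at most $3nq^2\le\eta$, and some agent has envy at least $q/4$. ∎
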